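# Taking Turns on a Shared Channel: A Sharp Threshold for Identical Teams with Unstable Scalar Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-team game of Aggarwal, Zaman, Bastopcu and Başar, $N$ sensor–controller teams pay for each transmission in proportion to the load on a shared channel. The mean-field solution gives identical teams identical value-of-information policies. We ask whether the teams of the finite game might instead take turns. We answer this for identical unstable scalar Gaussian plants, certainty-equivalent controllers and sensors with local information, in the limit of a long horizon followed by a large congestion weight $\lambda$.

Let $m\asymp\ln\lambda$ be the mean time between transmissions. We find an explicit critical number of teams $N_c\asymp m^3$. If $N\ge(1+\delta)N_c$, every Nash equilibrium is asymptotically symmetric. If $2\le N\le(1-\delta)N_c$, every equilibrium that minimizes the potential of the game is asymmetric. When $N$ is a fixed fraction of $N_c$, the transmission probabilities in these equilibria are phase-shifted copies of a ground state of the cubic Schrödinger equation, while total traffic stays flat. For $m\ll N\ll m^2$, the potential-minimizing equilibria are asymptotically fixed timetables that ignore the plant state. For $N\gg m^2$, no equilibrium is.

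## I. Introduction

A shared channel can be divided by the clock or by need. Time division gives each sensor its own slots. Semantic scheduling lets a sensor transmit whenever its value of information (VoI) is positive. The choice between the two is normally made by a protocol designer.

The game in [1] has no designer, so the choice is left to the teams. Each sensor pays a price proportional to the current load and is free to depend on both the time and its plant state. The mean-field analysis in [1] gives all teams of one type the same policy. We ask: *do identical selfish teams ever take turns, and how many teams does it take to stop them?*

The finite game contains an incentive that disappears in the mean-field limit. The congestion that a team faces is the total traffic minus its own. If total traffic is flat, the slots that a team habitually uses are therefore its cheapest, which reinforces the habit. This effect has relative size $1/N$. However, an unstable plant is a good clock: its error reaches a high threshold after a long time that has bounded variance. Keeping a phase thus costs very little, and we determine when the saving outweighs this cost.

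### A. Related Works

*1) Event-triggered control on shared channels:* Threshold policies for a single loop were obtained in [2], and the VoI formulation is from [3]. The works [4]–[6] compare time-triggered and event-triggered loops under prescribed access protocols. In [7], nodes reach a time-division schedule by running a designed algorithm. Here time division is an equilibrium outcome.

*2) Finite and mean-field games:* The closest work is [1]. It constructs a smoothed mean-field equilibrium and proves that it is an approximate Nash equilibrium, but does not describe the exact equilibria of the finite game. Staggering has been studied as an equilibrium of price-setting firms that adjust at fixed intervals [8], [9]. Our sensors have no prescribed interval. We use the potential of a congestion game [10] and the monotonicity argument of [11].

*3) Synchronization and Schrödinger ground states:* Mean-field games of oscillators have a phase transition when agents prefer to align [12], [13]. Attractive couplings are also known to lead to the focusing Schrödinger equation [14], [15]. Our coupling is repulsive, and the attraction that emerges is between a team and its own schedule. We take the classification of periodic ground states from [16]. Bounding control effort by Fisher information through an entropy balance is a standard idea for diffusions, which we adapt to renewal cycles.

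We are not aware of an earlier threshold for turn-taking among event-triggered sensors. Our contributions concern identical unstable scalar plants, local information, long horizons and $\lambda\to\infty$.

1. We find the critical population size for asymmetric equilibria, including its leading constant, and the limiting profile of the potential minimizers (Theorem 1).
2. We show that a second scale, $N\asymp m^2$, separates potential minimizers that are nearly fixed timetables from equilibria that remain driven by the state (Theorem 2).

### B. Organization of the paper

Section II formulates the game, and Section III defines the critical population size. Section IV computes the cost of keeping a phase. Sections V and VI prove the two theorems, and Section VII concludes. Supporting proofs are in the Appendices.

**Notations:** We write $\langle x\rangle=T^{-1}\sum_{t=0}^{T-1}x_t$ and $\nabla x_t=x_{t+1}-x_t$. The symbol $*$ is convolution on $\mathbb Z$, and $\mathbb I$ is an indicator. The circle is $\mathbb R/\mathbb Z$. Positive constants $c,C$ depend only on the plant, unless a subscript says otherwise.

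## II. Finite-Team Game Problem

Team $i$ controls the scalar plant
$$X^i_{k+1}=aX^i_k+BU^i_k+W^i_k,\qquad |a|>1,\quad B\ne0 .$$
The noises are i.i.d. $\mathcal N(0,K_W)$ with $K_W>0$. The initial states are i.i.d. and independent of the noises, with a symmetric density and finite variance. The sensor chooses $\gamma^i_k\in\{0,1\}$ from its own history, possibly with private randomization. The stage cost is
$$Q(X^i_k)^2+R(U^i_k)^2+\lambda\gamma^i_k\,\frac1N\sum_j\gamma^j_k,\qquad Q,R>0 .$$

As in [1, Theorem 2], we fix the certainty-equivalent controller and study the sensors. The estimation error then satisfies
$$e^i_{k+1}=(1-\gamma^i_k)\,a\,e^i_k+W^i_k .$$
Up to a constant, the control cost is $\sum_k\Gamma_k\mathbb E(e^i_k)^2$. The Riccati weights $\Gamma_k$ increase geometrically fast to a limit $\Gamma>0$ as the time to go grows.

Transmissions in the last two slots are useless, so we delete those slots and call the remaining horizon $T$. We scale the state so that $K_W=1$ and measure costs, including $\lambda$, in units of $a^2\Gamma K_W$. Put
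$$x^i_k=\mathbb P(\gamma^i_k=1),\qquad g=\frac1N\sum_ix^i,\qquad \mu=\frac\lambda N .$$
Since the teams are independent, the cost of team $i$ is, up to a constant,
$$J_i=D_i+\langle p^ix^i\rangle,\qquad D_i=\frac1T\sum_kc_k\,\mathbb E[(1-\gamma^i_k)(e^i_k)^2],\qquad p^i=\mu\Big(1+\sum_{j\ne i}x^j\Big). \tag{1}$$
Here $0<c_{\min}\le c_k\le1$ and $\sum_k(1-c_k)\le C$. An *equilibrium* is an exact Nash equilibrium of (1) among these local policies. Define
$$\Phi=\frac1N\sum_i\big(D_i+\mu\langle x^i\rangle\big)+\frac{\mu}{2N}\sum_{i\ne j}\langle x^ix^j\rangle . \tag{2}$$
A unilateral deviation changes $J_i$ and $N\Phi$ by the same amount, so $\Phi$ is a potential.

**Lemma 1.** *The best response of a team is almost surely unique. It has the form $\gamma_k=\mathbb I[e_k^2\ge b_k]$ with $0<b_k\le\lambda/c_{\min}$. Any other policy has an additional cost of at least*
$$\frac1T\sum_kc_k\,\mathbb E\big[|e_k^2-b_k|;\ \gamma_k\ne\mathbb I[e_k^2\ge b_k]\big],$$
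*where the expectation is under that policy. The potential attains its minimum, and every minimizer is an equilibrium.*

The proofs of Lemmas 1–3 are in Appendix I.

**Definition 1.** The *asymmetry* and the *predictability* of a policy profile are
$$\mathcal A=\frac{\frac1N\sum_i\langle(x^i-g)^2\rangle}{\langle g^2\rangle},\qquad \mathcal P=\frac{\sum_i\langle(x^i)^2\rangle}{\sum_i\langle x^i\rangle}.$$

Identical policies give $\mathcal A=0$. The number $\mathcal P\in[0,1]$ is the probability that a typical transmission recurs in the same slot when the game is replayed with fresh noise. Fixed timetables give $\mathcal P=1$.

## III. Mean-Field Operating Point

After a transmission, the error evolves as $z_0=0$, $z_{n+1}=az_n+W_n$, with variance $s_n^2=(a^{2n}-1)/(a^2-1)$. For a level $\phi>0$, let $r_n=z_n^2/\phi-1$ and $F_n=\mathbb P(r_n<0)$. Let $\tau$ be a random variable with $\mathbb P(\tau>n)=F_n$. Define
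$$m=\mathbb E\tau,\qquad v=\operatorname{Var}\tau,\qquad \sigma=\phi\,\frac{dm}{d\phi},\qquad p=\sum_{n\ge0}\mathbb E(\phi-z_n^2)_+ .$$

Thus $m$ and $v$ describe the cycle of a sensor with threshold $\phi$. Identity (6) below shows that $p$ is the price that supports this threshold. The mean-field consistency condition is $p=\lambda/m$. It has a unique solution $\phi$, at which we define
$$\boxed{\,N_c(\lambda)=\frac{\sigma m^3}{\pi^2v^2}\,}. \tag{3}$$

Let $M=\lfloor m\rfloor$ and $f_n=\mathbb P(\tau=n)$. For $n\ge1$, let $q_n(r)$ be the density of $r_n$, and put $q_n=q_n(0)$ and $q_n^\epsilon=\sup_{|r|\le\epsilon}q_n(r)$. Set $q_0=q_0^\epsilon=0$. Fix $\epsilon_0\in(0,\frac12)$ with $a^2(1-\epsilon_0)>1+\epsilon_0$.

**Lemma 2.** *The following hold as $\phi\to\infty$.*

*(a) We have $m=\ln\phi/\ln a^2+O(1)$, $s_M^2\asymp\phi$ and $p=\phi(m-O(1))$. Each of $v,\sigma,f_M,f_{M+1},F_M$ is of order one, and $m,v,\sigma$ are Lipschitz in $\ln\phi$.*

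*(b) For $|r|\le\frac12$, each of $f_n$, $|F_n-\mathbb I[n<M]|$, $q_n(r)$ and $|q_n'(r)|$ is at most $Ce^{-c|n-M|}$. Also $\sum_nq_n=\sigma$ and $\sum_nq_n^\epsilon=\sigma(1+O(\epsilon))$.*

*(c) $\sum_n\mathbb P(r_n\le\epsilon_0,\ \max_{k<n}r_k\ge-\epsilon_0)=O(e^{-c\phi})$.*

In particular, $m\sim\ln\lambda/\ln a^2$ and $N_c\asymp(\ln\lambda)^3$.

In the proofs it is convenient to let $\phi$ solve the finite-team version of the consistency condition,
$$p=\mu\Big(1+\frac{N-1}{m}\Big). \tag{4}$$
Then $\lambda\le pm\le\lambda m$, so $m\sim\ln\lambda/\ln a^2$ still holds, uniformly in $N$. If $N/m\to\infty$, the two choices of $\ln\phi$ differ by $o(1)$, and hence so do the values of $m,v,\sigma$. Our statements therefore hold with either choice. With (4), put
$$u=\frac{\pi^2v^2}{2\sigma m^3},\qquad \kappa=\frac{\mu}{2m^2\phi u}=\frac{p}{\phi m}\cdot\frac{\sigma m^3}{\pi^2v^2(N+m-1)} . \tag{5}$$
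So $\kappa\asymp m^3/(N+m)$ always, and $\kappa\sim N_c/N$ whenever $N/m\to\infty$.

**Convention.** All limits are along sequences of games with a fixed plant, $\lambda\to\infty$, $N\ge2$ and $T\ge T_0(\lambda,N)$. The function $T_0$ is chosen in the next section. An error is *negligible* if it is $O(m^{-k})$ for every $k$.

## IV. Cost of Keeping a Phase

### A. Schedules

A *schedule* is a $T$-periodic sequence $\eta$ with $0\le\phi(1+\eta_t)\le\bar b:=2\lambda/c_{\min}$. It transmits at time $t\in\mathbb Z$ if and only if $e_t^2\ge\phi(1+\eta_t)$. By Lemma 1, every equilibrium policy extends periodically to a schedule.

Two copies of a schedule driven by the same noise both transmit, and so merge, after any noise value with $|W|\ge(|a|+1)\sqrt{\bar b}$. A schedule therefore has a unique periodic steady state, which is reached after a geometrically bounded time. Passing to this steady state and replacing $c_k$ by 1 changes each time average below by at most $C_{\lambda,N}/T$. We take $T_0$ so large that these errors are negligible, and work in steady state from now on.

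For $j\le t$, let
$$z_{j,t}=\sum_{k=j}^{t-1}a^{t-1-k}W_k,\qquad r_{j,t}=z_{j,t}^2/\phi-1 .$$
These are independent of $\gamma_j$. Let $A_{j,t}$ be the event that the last transmission up to time $t$ occurred at $j$. On this event, $(1-\gamma_t)e_t=z_{j,t}$. Define the signed measure
$$\nu_t(dr)=\sum_{j\le t}\mathbb E\big[\gamma_j\big(\mathbb I[A_{j,t}]-\mathbb I[r_{j,t}<0]\big);\ r_{j,t}\in dr\big].$$
It is nonnegative on $r\ge0$ and nonpositive on $r<0$. On $[-\epsilon,\epsilon]$, the density of $|\nu_t|$ is at most $(q^\epsilon*x)_t$.

Call $h_t=\int d\nu_t$ the *lag* and $\varepsilon_t=\int r\,d\nu_t\ge0$ the *waste*. For fixed $t$ the events $A_{j,t}$ form a partition, so
$$h=1-F*x,\qquad x_t-(f*x)_t=h_{t-1}-h_t,\qquad D+p\langle x\rangle=\phi(1+\langle\varepsilon\rangle). \tag{6}$$
In $\int(\pm\theta-r)\,d\nu_t$, only values of $r$ between $0$ and $\pm\theta$ contribute positively. Hence
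$$\theta|h_t|\le\varepsilon_t+\tfrac12\theta^2(q^\epsilon*x)_t\qquad(0\le\theta\le\epsilon\le\tfrac12). \tag{7}$$

For a schedule, let
$$y=mx-1,\qquad S=\langle y^2\rangle,\qquad \mathcal E=\langle\varepsilon\rangle/u .$$
For a profile, $S$ and $\mathcal E$ denote averages over the teams, and we set $\bar y=mg-1$ and $S_0=\langle\bar y^2\rangle$. Substituting (4)–(6) into (2) gives
$$\Phi=\text{const}+\phi u\,\big(\mathcal E-\kappa S+\kappa NS_0\big). \tag{8}$$
The last term penalizes uneven total traffic. The middle term rewards uneven individual traffic.

### B. A variational problem on the circle

For a probability density $\rho$ on the circle with $\sqrt\rho\in H^1$, define
$$\mathcal I(\rho)=\frac1{\pi^2}\int\big((\sqrt\rho)'\big)^2=\frac1{4\pi^2}\int\frac{\rho'^2}{\rho},\qquad \mathcal V(\rho)=\int(\rho-1)^2 .$$
Let $\rho_\kappa\equiv1$ for $0<\kappa\le1$. For $\kappa>1$, let
$$\rho_\kappa(s)=\frac{\mathbf K}{\mathbf E}\operatorname{dn}^2(2\mathbf Ks).$$
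Here $\mathbf K,\mathbf E$ are the complete elliptic integrals, and the modulus is the unique one with $4\mathbf K\mathbf E=\pi^2\kappa$. This density has one peak per period.

**Lemma 3.** *(a) [16, Proposition 3.2] For $\kappa>0$, the functional $\kappa\mathcal V-\mathcal I$ has a finite maximum $\mathcal G(\kappa)$, attained exactly at the translates of $\rho_\kappa$. In particular, $\mathcal G(1)=0$.*

*(b) If $\rho>0$, then $4\pi^2\mathcal V(\rho)\le\int(\rho'/\rho)^2$.*

The next two propositions identify $\mathcal I$ as the cost of keeping a phase. Let $\xi^t$ be the step function on the circle that equals $mx_k$ on $[k/M,(k+1)/M)$ for $t-M<k\le t$.

**Proposition 1.** *The following hold uniformly over all schedules.*

*(a) $\langle(x_{\cdot+n}-x)^2\rangle\le Cn^2\langle\varepsilon\rangle$ for every integer $n$.*

*(b) There are positive densities $\rho^t$ such that*
$$\big\langle\|\xi^t-\rho^t\|_2^2\big\rangle=o(1+S+\mathcal E),\qquad \langle\mathcal I(\rho^t)\rangle\le(1+o(1))\,\mathcal E .$$

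The proof is in Appendix II. Since $S=\langle\|\xi^t-1\|_2^2\rangle$, it follows that for each fixed $\kappa_0>0$,
$$\kappa_0S\le\mathcal E+\mathcal G(\kappa_0)+o(1+S+\mathcal E). \tag{9}$$

**Proposition 2.** *Fix a positive trigonometric polynomial $\rho$ of mean one, and let $m'=T/\lfloor T/m\rfloor$. For large $\lambda$ and every phase $s$, there is a schedule with $x_t=\rho(s+t/m')/m$ exactly. Uniformly in $s$, it has $\mathcal E=\mathcal I(\rho)+o(1)$ and $S=\mathcal V(\rho)+o(1)$. For $\rho\equiv1$, it has $\eta_t=O(m^{-2})$.*

The proof is in Appendix III.

## V. Nash Equilibrium Analysis

To treat all equilibria, and not only potential minimizers, we need a consequence of the best-response property. It is also proved in Appendix III.

**Proposition 3.** *Every equilibrium satisfies $\mathcal E\le2\kappa S+o(1)$. If $\kappa$ stays bounded, every equilibrium satisfies*
$$\mathcal E+S\le2\kappa S+o(1+S).$$

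**Theorem 1.** *Consider the game of Section II under the Convention of Section III.*

*(i) If $\limsup N_c/N<1$, then every equilibrium satisfies $\frac1N\sum_i\langle(mx^i-1)^2\rangle\to0$. In particular, $\mathcal A\to0$.*

*(ii) If $\liminf N_c/N>1$, then every potential-minimizing equilibrium satisfies $\liminf\mathcal A>0$.*

*(iii) If $N_c/N\to\kappa_*\in(0,\infty)$, then every potential-minimizing equilibrium satisfies $\langle(mg-1)^2\rangle\to0$ and $\mathcal A\to\mathcal V(\rho_{\kappa_*})$. Moreover, with time indices taken modulo $T$,*
$$\frac1{NT}\sum_{i,t}\ \min_s\ \frac1M\sum_{n=0}^{M-1}\big(mx^i_{t-n}-\rho_{\kappa_*}(s-n/M)\big)^2\to0 .$$

*Proof.* Note that $\mathcal A=(S-S_0)/\langle(1+\bar y)^2\rangle$ and $S_0\le S$.

(i) Here $\limsup\kappa<1$. Proposition 3 gives $\mathcal E=O(1+S)$. Then (9) with $\kappa_0=1$ gives $S\le\mathcal E+o(1+S)$. Using Proposition 3 again, we get $2S\le2\kappa S+o(1+S)$. Hence $S\to0$.

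(ii) By (5), eventually $\kappa\ge\kappa_1$ for some $\kappa_1>1$. The density $\rho=1+\alpha\cos2\pi s$ has $\mathcal V=\alpha^2/2$ and $\mathcal I=1-\sqrt{1-\alpha^2}$. Choose $\alpha$ so small that $c_1:=\mathcal V-\mathcal I/\kappa_1>0$.

Give team $i$ the schedule of Proposition 2 with phase $i/N$. This profile has $S_0=0$ because $N\ge2$. Comparing a minimizer with it in (8), and using $\mathcal E\ge0$, gives $S-NS_0\ge c_1-o(1)$. Therefore
$$\mathcal A\ge\frac{c_1+S_0-o(1)}{2+2S_0}\ge\frac{c_1}2-o(1).$$

(iii) Now $N\to\infty$ and $\kappa\to\kappa_*$. Approximate $\rho_{\kappa_*}$ in $C^1$ by positive trigonometric polynomials of mean one, and use the phases $i/N$ again. They give $S_0=0$ once $N$ exceeds the degree. So a minimizer satisfies
$$\mathcal E-\kappa S+\kappa NS_0\le-\mathcal G(\kappa_*)+o(1).$$
Together with (9) for $\kappa_0=\kappa_*+1$, this shows that $S$ and $\mathcal E$ are bounded.

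Let $\Delta=\mathcal I-\kappa_*\mathcal V+\mathcal G(\kappa_*)\ge0$. By Proposition 1(b), both $NS_0$ and the average of $\Delta(\rho^{i,t})$ over teams and times tend to zero.

By Lemma 3(a), $\mathcal V\le\Delta+\mathcal G(\kappa_*+1)$. Hence any sequence of densities with $\Delta\to0$ has square roots bounded in $H^1$. By compactness and lower semicontinuity, it has a subsequence converging uniformly to a translate of $\rho_{\kappa_*}$. Consequently, for each $\delta>0$, the squared $L^2$ distance from any $\rho$ to these translates is at most $\delta+C_\delta\Delta(\rho)$.

Averaging this bound and using Proposition 1(b) proves the convergence of the profiles. It follows that $S\to\mathcal V(\rho_{\kappa_*})$, and the limit of $\mathcal A$ follows from $S_0\to0$. ∎

In part (iii) with $\kappa_*>1$, each team concentrates its transmissions around one phase of the cycle, and the phases are spread so that total traffic is flat. An observer of the mean traffic alone would not see the transition.

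## VI. Emergence of Fixed Timetables

At $N\asymp N_c$, a team's turn is spread over order $m$ slots. In smaller populations it can shrink to a single slot.

**Theorem 2.** *Consider the game of Section II under the Convention of Section III.*

*(i) If $N/m^2\to\infty$, then every equilibrium satisfies $\mathcal P\to0$.*

*(ii) If $N/m\to\infty$ and $N/m^2\to0$, then every potential-minimizing equilibrium satisfies $\mathcal P\to1$.*

*Proof.* (i) Let $\bar\varepsilon=u\mathcal E$ and $\Pi=\frac1N\sum_i\langle(x^i)^2\rangle\le1$. We have $S\le1+m^2\Pi$ and $\kappa u\asymp1/N$, so Proposition 3 gives
$$\bar\varepsilon=o(\Pi+m^{-2}).$$
In particular $\bar\varepsilon\to0$, and (6)–(7) give $m\langle g\rangle\to1$.

Fix $n$. For one team, let $x^{(n)}$ be the average of $x$ over the last $n$ slots. Since $F_k\ge c$ for $k\le M$, (6) and (7) give
$$nx^{(n)}\le C\,F*x\le C(1+\varepsilon).$$
As $x^{(n)}\le1$, this implies $\langle(x^{(n)})^2\rangle\le C\langle x+\varepsilon\rangle/n$. Proposition 1(a) bounds $\langle(x-x^{(n)})^2\rangle$ by $Cn^2\langle\varepsilon\rangle$. Averaging over teams, we get
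$$\Pi\le C\langle g\rangle/n+Cn^2\bar\varepsilon .$$
Thus $\limsup\mathcal P\le C/n$ for every $n$.

(ii) Compare with the round robin in which team $i$ transmits when $t\equiv i\pmod M$. Its distortion is $M^{-1}\sum_{n<M}s_n^2=O(\phi/m)$, and $p/M=\phi(1+O(1/m))$. Defining its waste by the last identity in (6), we obtain
$$\mathcal E/\kappa=O(N/m),\qquad S=m+O(1),\qquad NS_0=O(N/m^2+m^2/N).$$
By (8), a minimizer therefore has $S\ge m-o(m)+NS_0$. On the other hand, every profile satisfies
$$S\le1+m^2\mathcal P\langle g\rangle\le1+m\mathcal P\big(1+\sqrt{S_0}\big)\le1+m\mathcal P+NS_0+\frac{m^2}{4N}.$$
Since $m^2/N=o(m)$, we conclude that $\mathcal P\to1$. ∎

To interpret (ii), round each $x^i_k$ to the nearer of 0 and 1. This gives a deterministic timetable. The sensor departs from it with probability $\min(x^i_k,1-x^i_k)\le2x^i_k(1-x^i_k)$. The expected number of departures is therefore a vanishing fraction of the traffic, although every sensor follows an exact VoI threshold rule.

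## VII. Conclusion & Discussions

For identical unstable scalar plants under heavy congestion, the potential-minimizing equilibria pass through three regimes. They are nearly fixed timetables for $m\ll N\ll m^2$. They are staggered but state-driven for $m^2\ll N\le(1-\delta)N_c$. For $N\ge(1+\delta)N_c$ they are asymptotically symmetric, as is every other equilibrium.

This is consistent with the approximate Nash theorem of [1]. By (8), the potential gained by staggering at $N\asymp N_c$ is only of order $\phi m^{-3}$. A small incentive is enough to change each team's transmission pattern by a relative amount of order one.

The results are asymptotic, and $m$ grows only logarithmically in $\lambda$. We have not estimated how large $\lambda$ must be in practice. Below $N_c$, the structural results describe the potential minimizers, and other equilibria may coexist with them. Stable plants, vector plants and sensors that observe the other teams are not covered.

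## References

[1] S. Aggarwal, M. A. uz Zaman, M. Bastopcu, and T. Başar, "Semantic communication in multi-team dynamic games: A mean field perspective," arXiv:2407.06528.

[2] G. M. Lipsa and N. C. Martins, "Remote state estimation with communication costs for first-order LTI systems," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[3] T. Soleymani, J. S. Baras, and S. Hirche, "Value of information in feedback control: Quantification," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[4] A. Cervin and T. Henningsson, "Scheduling of event-triggered controllers on a shared network," *Proc. IEEE CDC*, 2008.

[5] R. Blind and F. Allgöwer, "On time-triggered and event-based control of integrator systems over a shared communication system," *Math. Control Signals Syst.*, vol. 25, 2013.

[6] D. Meister, F. Dürr, and F. Allgöwer, "Shared network effects in time- versus event-triggered consensus of a single-integrator multi-agent system," arXiv:2211.08156.

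[7] J. Degesys, I. Rose, A. Patel, and R. Nagpal, "DESYNC: Self-organizing desynchronization and TDMA on wireless sensor networks," *Proc. IPSN*, 2007.

[8] L. Ball and D. Romer, "The equilibrium and optimal timing of price changes," *Rev. Econ. Stud.*, vol. 56, 1989.

[9] V. Bhaskar, "On endogenously staggered prices," *Rev. Econ. Stud.*, vol. 69, 2002.

[10] D. Monderer and L. S. Shapley, "Potential games," *Games Econ. Behav.*, vol. 14, 1996.

[11] J.-M. Lasry and P.-L. Lions, "Mean field games," *Jpn. J. Math.*, vol. 2, 2007.

[12] H. Yin, P. G. Mehta, S. P. Meyn, and U. V. Shanbhag, "Synchronization of coupled oscillators is a game," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[13] R. Carmona, Q. Cormier, and H. M. Soner, "Synchronization in a Kuramoto mean field game," *Comm. Partial Differential Equations*, vol. 48, 2023.

[14] I. Swiecicki, T. Gobron, and D. Ullmo, "Schrödinger approach to mean field games," *Phys. Rev. Lett.*, vol. 116, 2016.

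[15] M. Cirant, "Stationary focusing mean-field games," *Comm. Partial Differential Equations*, vol. 41, 2016.

[16] S. Gustafson, S. Le Coz, and T.-P. Tsai, "Stability of periodic waves of 1D cubic nonlinear Schrödinger equations," arXiv:1606.04215.

## Appendix I

*Proof of Lemma 1.* This is the usual dynamic programming argument [2], [3]. For prices $p_k\in[\mu,\lambda]$, the value function satisfies $V_T=0$ and
$$V_k(e)=\min\{p_k+\mathbb EV_{k+1}(W),\ c_ke^2+\mathbb EV_{k+1}(ae+W)\}.$$
By induction, $V_k$ is continuous, even and nondecreasing in $|e|$. So the VoI, which is the second entry minus the first, equals $c_ke^2-p_k$ plus a continuous nondecreasing function of $e^2$ that vanishes at zero. It has a unique root $e^2=b_k\in(0,p_k/c_k]$, and its absolute value is at least $c_k|e^2-b_k|$.

The excess total cost of any policy is the expected sum of $|\mathrm{VoI}|$ over its wrong decisions. Ties have probability zero, because $e_k$ has a density.

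Finally, replacing each policy in turn by a best response does not increase $\Phi$. It leads into the compact set of profiles with thresholds in $[0,\lambda/c_{\min}]$, on which $\Phi$ is continuous. ∎

*Proof of Lemma 2.* Let $n_0$ be the first index with $s_n^2\ge\phi$, and put $\beta_n=\sqrt\phi/s_n$. Then $\beta_n\asymp|a|^{n_0-n}$ and $\beta_n/\beta_{n+1}\ge|a|$ for $n\ge1$. We have
$$F_n=\mathbb P(|\mathcal N(0,1)|<\beta_n),\qquad q_n(r)=\frac{\beta_ne^{-\beta_n^2(1+r)/2}}{\sqrt{2\pi(1+r)}},\qquad \phi\,\partial_\phi F_n=q_n .$$
These formulas give $m=n_0+O(1)$, part (b), and the bounds of order one in (a). The Lipschitz bounds follow by termwise differentiation, using
$$v=\sum_n\big(2(n-n_0)+1\big)\big(F_n-\mathbb I[n<n_0]\big)-(m-n_0)^2 .$$
Also $0\le\phi m-p\le\sum_{n\le n_0}s_n^2+\phi\sum_{n>n_0}F_n=O(\phi)$.

The event in (c) requires a step from $r_k\ge-\epsilon_0$ to $r_{k+1}\le\epsilon_0$. By the choice of $\epsilon_0$, this forces $|W_k|\ge c\sqrt\phi$. Use a union bound for $n\le M+\phi$, and use $\mathbb P(r_n\le\epsilon_0)\le C\beta_n$ for larger $n$. ∎

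*Proof of Lemma 3.* Part (a) is the cited result for the function $\sqrt\rho$, with period 1, mass $1/2$ and cubic coefficient $2\pi^2\kappa$.

For (b), let $\alpha=\min\rho$, $\beta=\max\rho$ and $H(\rho)=(\beta-\rho)(\rho-\alpha)$. Completing a square gives
$$\int\Big(\frac{\rho'}\rho\Big)^2\ge4\pi\int\frac{|\rho'|\sqrt{H(\rho)}}{\rho}-4\pi^2\int H(\rho).$$
Since $\rho$ crosses $[\alpha,\beta]$ at least twice, the first integral on the right is at least
$$2\int_\alpha^\beta\frac{\sqrt{H(w)}}{w}\,dw=\pi\big(\sqrt\beta-\sqrt\alpha\big)^2 .$$
The second equals $\alpha+\beta-\alpha\beta-1-\mathcal V$. So the right side is at least $4\pi^2\big[\mathcal V+(1-\sqrt{\alpha\beta})^2\big]$. ∎

## Appendix II

*Proof of Proposition 1.* Let $\chi_L(n)$ be the probability kernel proportional to $e^{-|n|/L}$, where $L\ge L_0$ and $L_0$ is a large constant. A hat denotes convolution with either $\chi_L$ or $\chi_L*\chi_L$.

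Consecutive values of $\hat x$, and of $\hat\varepsilon$, differ by a factor of at most $e^{1/L}$. The relations in (6) involving $h$, and the inequality (7), survive this smoothing. Put $Y=f*\hat x$. By Lemma 2(b),
$$Y_t=(1+O(1/L))\,\hat x_{t-M},\qquad q^\epsilon*\hat x=\sigma\,(1+O(\epsilon+1/L))\,Y .$$

**Step 1: approximate periodicity.** Optimizing $\theta$ in (7) gives $|\hat h|\le C(\hat\varepsilon+\sqrt{\hat\varepsilon Y})$. By (6), the same bound holds for $|\hat x-Y|$. Treating the cases $Y\le\hat\varepsilon$ and $Y>\hat\varepsilon$ separately, we find
$$|\sqrt{\hat x}-\sqrt Y|\le C\sqrt{\hat\varepsilon}. \tag{10}$$
Hence
$$q^\epsilon*\hat x\le\sigma(1+C\epsilon+C/L)\,\hat x+C\hat\varepsilon/\epsilon . \tag{11}$$

**Step 2: entropy balance.** Let $\omega(\rho)$ be either $1/\rho$ or $(\rho+\delta)^{-2}$, with $\delta>0$ fixed. The second choice is needed in Appendix III. Put $w(x)=m\,\omega(mx)$, so that $w(x)\le C_\delta/x$. Take $\Theta$ with $\Theta''=w$, and define
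$$\mathcal W=\langle w(\hat x)(\nabla\hat x)^2\rangle,\qquad \theta=\nabla\Theta'(\hat x)=(1+O(1/L))\,w(\hat x)\nabla\hat x .$$
Then $|\theta|\le C_\delta/L$.

Let $G=f*\Theta(\hat x)-\Theta(Y)$. Periodicity, convexity, (6) and summation by parts give
$$\langle G\rangle=\langle\Theta(\hat x)-\Theta(Y)\rangle\le\langle\Theta'(\hat x)(\hat x-Y)\rangle=\langle\theta\hat h\rangle . \tag{12}$$
On the other hand, $G_t$ is the $f$-average of the nonnegative Taylor remainders of $\Theta$ about $Y_t$. Keeping only the terms with $|n-M|\le H$ gives
$$G_t\ge\tfrac12e^{-C_H/L}\,w(\hat x_{t-M})\min_{b}\sum_{|n-M|\le H}f_n(\hat x_{t-n}-b)^2 . \tag{13}$$

**Step 3: a rough bound.** Take $\omega=1/\rho$. Using the terms $n=M,M+1$ in (13), we get $c\mathcal W\le\langle|\theta||\hat h|\rangle$. Apply (7) at the value $\alpha|\theta_t|$ with $\alpha\le1$, and use (11) with $\epsilon=\frac12$. This gives
$$c\alpha\mathcal W\le C\langle\varepsilon\rangle+C\alpha^2\mathcal W .$$
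Choosing $\alpha$ small yields, for both kernels and uniformly in $L\ge L_0$,
$$\langle(\nabla\hat x)^2/\hat x\rangle\le C\langle\varepsilon\rangle . \tag{14}$$
Now $\hat x\le1$, and the Fourier transform of $\chi_{L_0}$ is bounded away from zero. Therefore $\langle(\nabla x)^2\rangle\le C\langle\varepsilon\rangle$, which proves (a).

**Step 4: the sharp constant.** From now on, take $L=m^{1/4}$, $\epsilon=m^{-1/8}$ and the kernel $\chi=\chi_L*\chi_L$.

With $\tilde x=\chi_L*x$, we have $\nabla^2\hat x=\nabla\chi_L*\nabla\tilde x$ and $|\nabla\chi_L|\le C\chi_L/L$. Cauchy–Schwarz and (14) for $\tilde x$ give
$$\langle(\nabla^2\hat x)^2/\hat x\rangle\le CL^{-2}\langle\varepsilon\rangle .$$
In (13), replace $\hat x_{t-n}$ by $\hat x_{t-M}-(n-M)\nabla\hat x_{t-M}$. By the last bound and (14), this changes the time average by $O_{H,\delta}(\langle\varepsilon\rangle/L)$. Moreover, $\min_b\sum_{|n-M|\le H}f_n(n-b)^2$ tends to $v$ as $H\to\infty$, uniformly for large $\phi$. So for either weight,
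$$\tfrac v2\,\mathcal W\le\langle|\theta||\hat h|\rangle+o(\langle\varepsilon\rangle),\qquad \mathcal W\le C_\delta\langle\varepsilon\rangle . \tag{15}$$

For $\omega=1/\rho$, apply (7) at $\alpha|\theta_t|$ with $\alpha=v/(2\sigma)$, and use (11). We obtain
$$\Big(\frac{\alpha v}2-\frac{\alpha^2\sigma}2\Big)\mathcal W\le(1+o(1))\langle\varepsilon\rangle .$$
The coefficient on the left is $v^2/(8\sigma)$. By (5), this says that
$$\frac{m^3}{4\pi^2}\,\mathcal W\le(1+o(1))\,\mathcal E . \tag{16}$$

**Step 5: closing each window into a circle.** Let $\hat\xi^t$ be the step function built from $\hat x$. By (a),
$$\langle\|\xi^t-\hat\xi^t\|_2^2\rangle\le Cm^2L^2\langle\varepsilon\rangle=o(\mathcal E).$$
Let $\mathsf m_t=\sum_{n=0}^{M-1}\hat x_{t-n}$. Call $t$ *good* if $|\mathsf m_t-1|\le m^{-1/4}$, and *bad* otherwise.

*Bad times.* Set $\rho^t\equiv1$. By (6), Lemma 2(b), and (7) at a small multiple of $m^{-1/4}$,
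$$|\mathsf m_t-1|\le|\hat h_t|+C\hat x_{t-M}\le\tfrac12m^{-1/4}+Cm^{1/4}(\hat\varepsilon_t+\hat x_{t-M}^2).$$
So at bad times, $1+\mathsf m_t\le Cm^{1/2}(\hat\varepsilon_t+\hat x_{t-M}^2)$. Since $\hat x\le1$, we also have $\|\hat\xi^t-1\|_2^2\le Cm(1+\mathsf m_t)$. The bad times therefore contribute at most
$$Cm^{3/2}\langle\varepsilon+x^2\rangle=o(1+S+\mathcal E)$$
to $\langle\|\hat\xi^t-\rho^t\|_2^2\rangle$.

*Good times.* Set $\tilde\rho^t(k/M)=m\hat x_k$ for $t-M<k\le t$, and interpolate $\sqrt{\tilde\rho^t}$ linearly around the circle. On the $M-1$ inner edges, $\tilde\rho^t=(1+O(1/L))\hat\xi^t$. The closing edge is controlled by the largest value in the window. Because $\hat x$ varies slowly, that value is $O(1/L)$ times the window sum, and the same holds for squares. Thus
$$\|\tilde\rho^t-\hat\xi^t\|_s=o(\|\hat\xi^t\|_s),\qquad s=1,2 .$$
In particular, $\int\tilde\rho^t=1+o(1)$. Let $\rho^t=\tilde\rho^t/\int\tilde\rho^t$. Since $\langle\|\hat\xi^t\|_2^2\rangle\le2+2S$, the first assertion of (b) follows.

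It remains to bound $\int\omega(\rho^t)((\rho^t)')^2$. The inner edges contribute at most $(1+o(1))m^3\mathcal W$ on average. The closing edge contributes at most $C_\delta m^2(\sqrt{\hat x_t}-\sqrt{\hat x_{t-M+1}})^2$. Minkowski's inequality gives
$$\big(\sqrt{Y_t}-\sqrt{\hat x_{t-M+1}}\big)^2\le\sum_nf_n\big(\sqrt{\hat x_{t-n}}-\sqrt{\hat x_{t-M+1}}\big)^2 ,$$
and the right side has average $O(\langle\varepsilon\rangle)$ by (14) and Lemma 2(b). Together with (10), this bounds the average contribution of the closing edge by $C_\delta m^2\langle\varepsilon\rangle=o(\mathcal E)$. So for either weight,
$$\Big\langle\int\omega(\rho^t)\big((\rho^t)'\big)^2\Big\rangle\le m^3\mathcal W+o(\mathcal E). \tag{17}$$
Combining (16) and (17) completes the proof. ∎

## Appendix III

*Proof of Proposition 2.* Constants here may depend on $\rho$. Let $x_t=\rho(s+t/m')/m$, and note that $m'-m$ is negligible.

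For a fixed integer $k\ne0$ and $\zeta=2\pi k/m'$,
$$\sum_nF_ne^{-\mathrm i\zeta n}=\frac{1-\mathbb Ee^{-\mathrm i\zeta(\tau-m')}}{1-e^{-\mathrm i\zeta}}=-\frac v2\,\mathrm i\zeta+O(m^{-2}).$$
With $\rho$ and $\rho'$ evaluated at $s+t/m'$, this and Lemma 2(b) give
$$(F*x)_t=1-\frac{v\rho'}{2m^2}+O(m^{-3}),\qquad (q*x)_t=\frac{\sigma\rho}m+O(m^{-2}).$$

For periodic $\eta$ with $|\eta_t|\le\epsilon_0$, define the continuous functions
$$\Lambda_t(\eta)=\sum_{j\le t}x_j\,\mathbb P(r_{j,k}<\eta_k\text{ for }j<k\le t).$$
By Lemma 2(c), dropping the constraints with $k<t$ causes a negligible error. Therefore
$$\Lambda_t(\eta)=1-\frac{v\rho'}{2m^2}+\frac{\sigma\rho}{m}\eta_t+O\Big(m^{-3}+\frac{|\eta_t|}{m^2}+\frac{\eta_t^2}{m}\Big).$$
For a large constant $C_\rho$, the function $\Lambda_t-1$ has opposite signs on the faces $\eta_t=\pm C_\rho/m$ of the cube $[-C_\rho/m,C_\rho/m]^T$. The Poincaré–Miranda theorem gives a point of this cube with $\Lambda_t=1$ for all $t$. At that point,
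$$\eta_t=\frac{v\rho'}{2\sigma m\rho}+O(m^{-2}).$$

Now consider the measures
$$\sum_{j\le t}x_j\,\mathbb P(z_{j,t}\in\cdot\,;\ r_{j,k}<\eta_k\text{ for }j<k\le t).$$
Each has mass one, so the mass removed by the threshold at time $t$ equals $x_t$, the mass of the new term $j=t$. They therefore evolve as the law of $(1-\gamma_t)e_t$ does. By uniqueness they are the steady state, and the transmission probabilities are exactly $x_t$.

By Lemma 2(c) again, $|\nu_t|$ agrees, up to negligible mass, with the restriction of $\sum_jx_j\operatorname{Law}(r_{j,t})$ to the interval between $0$ and $\eta_t$. Hence
$$\varepsilon_t=\tfrac12\eta_t^2(q*x)_t+O(m^{-4})=\frac{v^2\rho'^2}{8\sigma m^3\rho}+O(m^{-4}).$$
Averaging over time gives $\mathcal E=\mathcal I(\rho)+o(1)$. The formula for $S$ follows directly from that for $x_t$. ∎

*Proof of Proposition 3.* We keep the notation of Appendix II, with $L=m^{1/4}$ and $\epsilon=m^{-1/8}$. Let $\eta$ be the equilibrium schedule of team $i$, and let $\bar\eta$ be $\eta$ clipped to $[-\epsilon,\epsilon]$.

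Mark the quantities of a competing schedule by primes. Define
$$d'_t=\mathbb E'\big[|r-\eta_t|;\ \gamma_t\ne\mathbb I[r\ge\eta_t]\big],\qquad r=e_t^2/\phi-1 .$$
We have $p^i-p=(\mu/m)(N\bar y-y^i)$. So Lemma 1, (5) and (6) give, up to a negligible error,
$$\langle d'\rangle/u\le\mathcal E'-\mathcal E^i+2\kappa\big\langle(N\bar y-y^i)(y'-y^i)\big\rangle . \tag{18}$$

**Step 1: deviation to the flat schedule.** Use Proposition 2 with $\rho\equiv1$. Then $y'=0$, $\mathcal E'=o(1)$ and $\eta'=O(m^{-2})$.

By Lemma 2(b) and (c), the law of $r$ on $[-\epsilon,\epsilon]$ has density $(1+O(\epsilon))\sigma/m$, up to negligible mass. Every value between $\eta'_t$ and $\bar\eta_t$ produces a wrong decision. Hence
$$\langle d'\rangle/u\ge(1-o(1))\,\mathcal U^i-o(1),\qquad \mathcal U^i:=\frac{\sigma}{2mu}\langle\bar\eta^2\rangle .$$
Let $\mathcal U$ be the average of $\mathcal U^i$ over teams. Averaging (18) gives
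$$\mathcal E+(1-o(1))\,\mathcal U+2\kappa NS_0\le2\kappa S+o(1). \tag{19}$$
This proves the first assertion. From now on $\kappa$ is bounded, so $\mathcal E+\mathcal U=O(1+S)$.

**Step 2: deviation to time shifts.** Apply (18) to the schedules $\eta_{\cdot-n}$, which have $\mathcal E'=\mathcal E^i$. Average with the weights $\chi(n)$, and call the resulting average of $d'$ by the name $\hat d^{\,i}$.

Now average over teams. The aggregate term $N\langle\bar y(\chi*\bar y-\bar y)\rangle$ is nonpositive. Proposition 1(a) then gives, up to a negligible error,
$$\frac1{Nu}\sum_i\langle\hat d^{\,i}\rangle\le\frac\kappa N\sum_{i,n}\chi(n)\big\langle(y^i_{\cdot-n}-y^i)^2\big\rangle\le C\kappa m^{-1/2}\mathcal E . \tag{20}$$

**Step 3: lag is bounded by threshold bias.** We claim that for any competing schedule and any $\beta>0$, up to a negligible error,
$$|h'_t|\le(|\bar\eta_t|+2\beta)(q^\epsilon*x')_t+\frac{d'_t}\beta+\frac{\varepsilon'_t}\epsilon+\frac{\varepsilon'_{t-1}}{\epsilon_0}. \tag{21}$$
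We bound the total mass of $|\nu'_t|$. The part with $|r|>\epsilon$ is at most $\varepsilon'_t/\epsilon$. The part of $[-\epsilon,\epsilon]$ within distance $\beta$ of the segment from $0$ to $\bar\eta_t$ is bounded by the first term. The remaining mass is of three kinds.

- If $r\ge0$, the sensor is silent at time $t$ although $r>\eta_t+\beta$.
- If $r<0$ and $A_{j,t-1}$ holds, the sensor transmits at time $t$ although $r<\eta_t-\beta$.
- If $r<0$ and $A_{j,t-1}$ fails, then $r_{j,t-1}<-\epsilon_0$, apart from negligible mass by Lemma 2(c).

The first two kinds come from disjoint wrong decisions and total at most $d'_t/\beta$. The third is counted by $|\nu'_{t-1}|$ and is at most $\varepsilon'_{t-1}/\epsilon_0$. This proves (21).

**Step 4: conclusion.** Use the weight $\omega(\rho)=(\rho+\delta)^{-2}$. Since $w(\hat x)\hat x^2\le1/m$,
$$|\theta|\hat x\le(1+o(1))\sqrt{w(\hat x)/m}\;|\nabla\hat x|,\qquad \langle\theta^2\hat x\rangle\le C_\delta\mathcal W .$$
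At times with $\theta_t\ne0$, average (21) over the shifts, with $\beta=m^{-1/4}|\theta_t|$. Multiply by $|\theta_t|$ and use (11), the bound $|\theta|\le C_\delta/L$, and Cauchy–Schwarz. Up to a negligible error, this gives
$$\langle|\theta||\hat h|\rangle\le(1+o(1))\,\sigma\sqrt{\langle\bar\eta^2\rangle\mathcal W/m}+m^{1/4}\langle\hat d^{\,i}\rangle+o(\langle\varepsilon\rangle).$$
Combine this with (15) and the inequality
$$\sigma\sqrt{\langle\bar\eta^2\rangle\mathcal W/m}\le\frac v4\mathcal W+\frac{\sigma^2}{vm}\langle\bar\eta^2\rangle .$$
After averaging over teams and using (20), we obtain
$$\frac{m^3}{4\pi^2}\cdot\frac1N\sum_i\mathcal W^i\le\mathcal U+o(1+S).$$

Finally, Lemma 3(b) applied to $(\rho+\delta)/(1+\delta)$ gives $4\pi^2\mathcal V(\rho)\le(1+\delta)^2\int\omega(\rho)\rho'^2$. By (17) and Proposition 1(b), it follows that
$$S\le(1+\delta)^2\,\mathcal U+o(1+S).$$
Substituting this into (19) and letting $\delta\downarrow0$ proves the second assertion. ∎
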